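\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\smECE}{\mathsf{smECE}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\wCE}{\mathrm{wCE}}
\newcommand{\ldce}{\underline{\mathrm{dCE}}}

\title{Smooth ECE Without Duality:\\ Consistency via Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A calibration measure is called consistent if it is polynomially related to the
distance $\ldce$ from perfect calibration. B\l asiok and Nakkiran showed that
their kernel-smoothed measure, the SmoothECE, has this property:
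$\frac12\ldce\le\smECE\le2\sqrt{\ldce}$. Their proof rests on a duality theorem
for $\ldce$, and the most recent simplification of that theorem still needs
Kantorovich--Rubinstein duality and a mass-exchange argument. We give a direct
proof in which each inequality takes a few lines. In place of duality, it uses
the fact that a conditional mean minimizes squared error. It invokes no earlier
result about calibration or optimal transport, and it gives the slightly stronger
bounds $\frac12\ldce\le\smECE\le\sqrt{2\,\ldce}$.
\end{abstract}

\section{Introduction}

A prediction $f\in[0,1]$ of an outcome $y\in\{0,1\}$ is \emph{calibrated} if
$\E[y\mid f]=f$ \cite{Dawid}. For instance, of the patients who are assigned a
30\% risk of some illness, 30\% should fall ill. Real predictors meet this
condition only approximately, so one needs to measure how badly it fails.
B\l asiok, Gopalan, Hu and Nakkiran \cite{BGHN} proposed a benchmark for this
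purpose: the distance to calibration $\ldce$, the least average amount by which
the predictions must be moved to become calibrated. They call a measure
\emph{consistent} if it is bounded above and below by constant multiples of
positive powers of $\ldce$.

The familiar Expected Calibration Error, $\ECE(f,y)=\E\,|\E[y-f\mid f]|$, is not
consistent. B\l asiok and Nakkiran \cite{BN} repaired it by smoothing the residual
$y-f$ with a Gaussian kernel whose bandwidth equals the resulting error. Their
main theorem is that this measure, the SmoothECE, is consistent:
\begin{equation}\label{eq:BN}
  \tfrac12\,\ldce(\cD)\;\le\;\smECE(\cD)\;\le\;2\sqrt{\ldce(\cD)}
\end{equation}
for every distribution $\cD$ of $(f,y)$.

The harder inequality is the left one, which asserts that a nearby calibrated
predictor exists. In \cite{BN} it is proved by bounding a third quantity, the weak
calibration error, and then applying a duality theorem. In this paper we prove
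\eqref{eq:BN} from the definitions alone.

\subsection{Overview of Method}

Let $z$ be the prediction $f$ perturbed by Gaussian noise of scale $\sigma$ and
reflected into $[0,1]$. The predictor $g=\E[y\mid z]$ is calibrated, and
\[
  g-f\;=\;\underbrace{\E[y-f\mid z]}_{\text{smoothed residual}}
  \;+\;\underbrace{\E[f\mid z]-f}_{\text{denoising error}} .
\]
The mean absolute value of the first term is, by definition, the SmoothECE at
scale $\sigma$. The second term is the error of the least-squares estimate of $f$
from $z$. Its root mean square is at most $\sigma$, because the naive estimate $z$
already achieves this. That proves the lower bound. The upper bound holds because
Gaussian smoothing makes any function bounded by $1$ into a $(1/\sigma)$-Lipschitz
function.

\subsection{Summary of Our Contributions}

\begin{enumerate}
\item {\bf A direct proof of consistency.} We prove \eqref{eq:BN} for all
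distributions, with the kernel, bandwidth and distance used in \cite{BN}
(Theorem~\ref{thm:main}). The constant on the right improves from $2$ to $\sqrt2$.

\item {\bf General metrics.} Duality can also be removed from the extension of the
theorem to other metrics on predictions (Theorem~\ref{thm:general}). The main
proof does not depend on this part.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} describes earlier proofs and the ideas we borrow.
Section~\ref{sec:smece} contains the definitions and the whole proof of
consistency. Section~\ref{sec:discussion} compares it with the alternatives, and
Section~\ref{sec:general} treats general metrics. The appendix checks that the
bandwidth is well defined and proves the extension.

\section{Related Works}\label{sec:related}

{\bf Proofs by Duality.}
The weak (or smooth) calibration error of Kakade and Foster \cite{KF} is
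$\wCE=\sup_w\E[(y-f)w(f)]$, where $w:[0,1]\to[-1,1]$ is $1$-Lipschitz. The
equivalence $\frac12\ldce\le\wCE\le2\,\ldce$ was proved in \cite{BGHN} by linear
programming duality. It is the main external input to the proof of \eqref{eq:BN}
in \cite{BN}, where a version for general metrics is also derived from the
Hahn--Banach theorem. The simplest proof of the equivalence that we know is due to
Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT}, building on Gopalan and Hu
\cite{GH}. It applies Kantorovich--Rubinstein duality to a distance that permits
changing the outcomes, and then removes those changes by an exchange argument. We
do not use the equivalence in any form.

{\bf Recalibration by Conditioning.}
Replacing a forecast by the conditional mean of the outcome is the classical way
to calibrate it. For binning, \cite{BGHN} show that the distance to calibration is
at most the binned ECE plus the bin width. Lemma~\ref{lem:lb} is the analogue in
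which a noisy observation takes the place of the bin. The closest precedent is in
\cite{BN} itself: their Appendix~A.8 adds noise and then recalibrates, in order to
prove a separate theorem on post-processing. So the predictor $g$ is not new. What
we add is the least-squares estimate of its distance from $f$, and the observation
that this replaces duality in the main theorem with no loss in the constant.

{\bf Noise and Test Functions.}
The effect of noise on the ECE is also studied by Chidambaram, Lee, McSwiggen and
Rezchikov \cite{CLMR}, and by Hartline, Wu and Yang \cite{HWY}, who obtain ECE of
order $\sqrt{\ldce}$ for several noise distributions. The statement of
Lemma~\ref{lem:ub} is from \cite{BN}. Our proof is a condensed form of theirs. It
uses two standard devices, both explained in \cite{GH}: writing an ECE as a maximum
over bounded test functions, and the stability of Lipschitz tests under
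perturbation of the prediction.

\section{Smooth ECE}\label{sec:smece}

Throughout, $(f,y)\sim\cD$, where $\cD$ is any Borel probability distribution on
$[0,1]\times\{0,1\}$. The variable $\eta\sim\mathcal N(0,1)$ is independent of
$(f,y)$, and $\phi_\sigma$ is the density of $\sigma\eta$. For a random variable
$X$ we write $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{The measure at scale $\sigma$}

Let $\pi_R(x)$ be the distance from $x\in\R$ to the nearest even integer. This map
folds $\R$ onto $[0,1]$, is $1$-Lipschitz, and fixes every point of $[0,1]$. For
$\sigma>0$, the reflected Gaussian kernel
$\tilde K_\sigma(t,u)=\sum_{x\in\pi_R^{-1}(t)}\phi_\sigma(x-u)$ is, as a function of
$t$, a density of $\pi_R(u+\sigma\eta)$. The definition in \cite{BN} is
\[
  \smECE_\sigma(\cD):=\int_0^1\bigl|\E[(y-f)\,\tilde K_\sigma(t,f)]\bigr|\,\mathrm dt .
\]

Put $z:=\pi_R(f+\sigma\eta)$. Given $(f,y)$, it has density
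$\tilde K_\sigma(\cdot,f)$. The expectation under the integral is therefore
$\E[y-f\mid z=t]$ times the density of $z$ at $t$, and so
\begin{equation}\label{eq:cond}
  \smECE_\sigma(\cD)=\bigl\|\E[y-f\mid z]\bigr\|_1 .
\end{equation}
This is the maximum of $\E[(y-f)w(z)]$ over Borel functions $w:[0,1]\to[-1,1]$,
attained when $w(z)$ is the sign of $\E[y-f\mid z]$. Averaging over $\eta$ first,
we get
\begin{equation}\label{eq:test}
  \smECE_\sigma(\cD)=\max_w\,\E[(y-f)\,w_\sigma(f)],
  \qquad\text{where } w_\sigma:=(w\circ\pi_R)*\phi_\sigma .
\end{equation}

\subsection{The choice of scale}

The bandwidth is chosen as a fixed point. The next lemma is needed only for this
definition to make sense, and its short proof is in Appendix~\ref{app:scale}.

\begin{lemma}\label{lem:scale}
Either $\smECE_\sigma(\cD)=0$ for all $\sigma>0$, or there is exactly one
$\sigma_*>0$ with $\smECE_{\sigma_*}(\cD)=\sigma_*$. In the second case
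$\sigma_*\le1$.
\end{lemma}

\begin{definition}[SmoothECE \cite{BN}]
Set $\smECE(\cD):=\sigma_*$, where $\sigma_*:=0$ in the first case of
Lemma~\ref{lem:scale}.
\end{definition}

\subsection{Consistency of $\smECE$}

\begin{definition}[Distance to calibration \cite{BGHN}]\label{def:dce}
$\ldce(\cD)$ is the infimum of $\E|f-g|$ over all jointly distributed $(f,g,y)$
such that $(f,y)\sim\cD$, $g\in[0,1]$, and $\E[y\mid g]=g$.
\end{definition}

In \cite{BN} this is phrased as a Wasserstein distance in which changing $y$ has
infinite cost. The couplings of finite cost are exactly the triples above.

\begin{theorem}\label{thm:main}
The SmoothECE is a consistent calibration measure. Specifically, for every $\cD$,
\[
  \tfrac12\,\ldce(\cD)\;\le\;\smECE(\cD)\;\le\;\sqrt{2\,\ldce(\cD)} .
\]
\end{theorem}

As in \cite{BN}, we obtain the theorem from two bounds at a fixed scale.

\begin{lemma}\label{lem:lb}
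For every $\sigma>0$, we have $\ldce(\cD)\le\smECE_\sigma(\cD)+\sigma$.
\end{lemma}

\begin{proof}
Let $g:=\E[y\mid z]$. Since $g$ is a function of $z$, the tower property gives
$\E[y\mid g]=g$. Hence
\[
  \ldce(\cD)\le\|g-f\|_1\le\bigl\|\E[y-f\mid z]\bigr\|_1+\bigl\|\E[f\mid z]-f\bigr\|_1 .
\]
The first term is $\smECE_\sigma(\cD)$, by \eqref{eq:cond}. For the second,
$\E[f\mid z]$ is the function of $z$ closest to $f$ in $L_2$, and
$|z-f|=|\pi_R(f+\sigma\eta)-\pi_R(f)|\le\sigma|\eta|$. Therefore
\[
  \bigl\|\E[f\mid z]-f\bigr\|_1\le\bigl\|\E[f\mid z]-f\bigr\|_2\le\|z-f\|_2\le\sigma .
  \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ub}
For every $\sigma>0$, we have $\smECE_\sigma(\cD)\le(1+1/\sigma)\,\ldce(\cD)$.
\end{lemma}

\begin{proof}
Every $w_\sigma$ in \eqref{eq:test} satisfies $|w_\sigma|\le1$ and
$|w_\sigma'|\le\int|\phi_\sigma'|=\E|\eta|/\sigma\le1/\sigma$. By the product rule,
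$u\mapsto(y-u)w_\sigma(u)$ is $(1+1/\sigma)$-Lipschitz on $[0,1]$. So for any
$(f,g,y)$ as in Definition~\ref{def:dce},
\[
  \E[(y-f)w_\sigma(f)]\le\E[(y-g)w_\sigma(g)]+(1+1/\sigma)\,\E|f-g| .
\]
The first term on the right vanishes because $\E[y\mid g]=g$. Take the maximum over
$w$ and the infimum over $(f,g,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma_*>0$, the two lemmas at $\sigma=\sigma_*$ give
\[
  \ldce(\cD)\le2\sigma_*
  \qquad\text{and}\qquad
  \sigma_*^2\le(\sigma_*+1)\,\ldce(\cD)\le2\,\ldce(\cD).
\]
If $\sigma_*=0$, Lemma~\ref{lem:lb} gives $\ldce(\cD)\le\sigma$ for all $\sigma>0$,
so all three quantities in the theorem are zero.
\end{proof}

\section{Discussion: Choices in the Proof}\label{sec:discussion}

The main saving is in Lemma~\ref{lem:lb}. We compare its proof with the two routes
available from earlier work.

\paragraph{Exhibiting the calibrated predictor.}
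The route taken in \cite{BN} first proves
$\wCE\le\smECE_\sigma+\sqrt{2/\pi}\,\sigma$, by conditioning on $z$, and then
appeals to duality. The first step alone is as long as our proof of
Lemma~\ref{lem:lb}. The duality theorem is thus eliminated outright, however it is
proved.

The direct proof also gives a better constant. The duality bound stated in
\cite{BGHN} is $\ldce\le2\,\wCE$; the appendix of \cite{BN} quotes it without the
factor $2$. With the factor restored, that route yields $\ldce\le3.6\,\smECE$.
Lemma~\ref{lem:lb} confirms the constant $\frac12$ announced in \eqref{eq:BN}.
Since $g$ is computed from $f$ and independent noise, it also confirms the claim in
\cite{BN} that a randomized post-processing calibrates $f$ at cost at most
$\smECE_\sigma+\sigma$.

\paragraph{Passing through $\E[f\mid z]$.}
One could instead adapt the post-processing argument of \cite[Appendix~A.8]{BN},
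which passes through $z$:
\[
  \|g-f\|_1\le\|g-z\|_1+\|z-f\|_1 .
\]
The first term is now $\ECE(z,y)$, a different calibration measure, and a further
lemma is needed to compare it with $\smECE_\sigma$. The noise is paid for twice,
and the result is $\smECE_\sigma+2\sqrt{2/\pi}\,\sigma$. This would suffice for
consistency, but not for the constant in \eqref{eq:BN}. Passing through
$\E[f\mid z]$ makes the first term exactly $\smECE_\sigma$. The auxiliary measure
and the comparison lemma disappear, and the noise is paid for once.

\section{General Metrics}\label{sec:general}

B\l asiok and Nakkiran also consider smoothing after a change of coordinates, such
as the logit. Let $h:[0,1]\to[-\infty,\infty]$ be continuous and strictly
increasing, and put $d_h(u,v):=\min(|h(u)-h(v)|,2)$, with
$d_h(u,u):=0$.\footnote{The statement in \cite{BN} has $\max$, which we read as a
misprint for $\min$. Our proof is also valid without the truncation.}
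Define
\[
  \ldce_{d_h}(\cD):=\inf\,\E\bigl[d_h(f,g)+|y-y'|\bigr],
  \qquad
  \smECE_{\sigma,h}(\cD):=\bigl\|\E[y-f\mid h(f)+\sigma\eta]\bigr\|_1 .
\]
The infimum is over couplings of $(f,y)\sim\cD$ with a calibrated pair $(g,y')$ in
$[0,1]\times\{0,1\}$. As in \eqref{eq:cond}, the second quantity equals the kernel
integral of \cite{BN} when $h(f)$ is almost surely finite, and it remains meaningful
otherwise. Let $\smECE_{*,h}(\cD)$ be its fixed point, defined as before.

\begin{theorem}\label{thm:general}
Suppose that $|u-v|\le C\,d_h(u,v)$ for all $u,v\in[0,1]$. Then for every $\cD$,
\[
  \tfrac13\,\ldce_{d_h}(\cD)\;\le\;\smECE_{*,h}(\cD)\;\le\;\sqrt{(1+C)\,\ldce_{d_h}(\cD)} .
\]
The left inequality holds without the hypothesis.
\end{theorem}
(See Appendix~\ref{app:general} for the proof.)

The logit satisfies the hypothesis with $C=\frac12$. In \cite{BN} the hypothesis
appears in the duality theorem but is not repeated in the consistency theorem. Some
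such condition is necessary. For $h(u)=(u-\frac12)^3$, $f\equiv\frac12$ and
$y\sim\mathrm{Bernoulli}(\frac12+\varepsilon)$, we have
$\smECE_{*,h}=\varepsilon$, whereas the choice $g\equiv\frac12+\varepsilon$, $y'=y$
shows $\ldce_{d_h}\le\varepsilon^3$.

\section{Conclusion}

The consistency of the SmoothECE comes down to two properties of Gaussian noise of
scale $\sigma$. Its root mean square is $\sigma$, which gives the lower bound. The
derivative of its density has $L_1$ norm at most $1/\sigma$, which gives the upper
bound. The theorem can therefore be presented in full right after the definition,
to any reader who knows conditional expectation.

\begin{thebibliography}{9}

\bibitem{BGHN}
J.~B\l asiok, P.~Gopalan, L.~Hu and P.~Nakkiran.
A unifying theory of distance from calibration.
In \emph{STOC}, pages 1727--1740, 2023. arXiv:2211.16886.

\bibitem{BN}
J.~B\l asiok and P.~Nakkiran.
Smooth ECE: Principled reliability diagrams via kernel smoothing.
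In \emph{ICLR}, 2024. arXiv:2309.12236.
Our references are to the arXiv text of September 2023.

\bibitem{CLMR}
M.~Chidambaram, H.~Lee, C.~McSwiggen and S.~Rezchikov.
How flawed is ECE? An analysis via logit smoothing.
In \emph{ICML}, 2024. arXiv:2402.10046.

\bibitem{Dawid}
A.~P.~Dawid.
The well-calibrated Bayesian.
\emph{Journal of the American Statistical Association}, 77:605--610, 1982.

\bibitem{OI}
C.~Dwork, M.~P.~Kim, O.~Reingold, G.~N.~Rothblum and G.~Yona.
Outcome indistinguishability.
In \emph{STOC}, 2021.

\bibitem{GH}
P.~Gopalan and L.~Hu.
Calibration through the lens of indistinguishability.
arXiv:2509.02279, 2025.

\bibitem{GSTT}
P.~Gopalan, K.~Stavropoulos, K.~Talwar and P.~Tankala.
The importance of being smoothly calibrated.
In \emph{FORC}, LIPIcs 368, pages 21:1--21:22, 2026. arXiv:2603.16015.

\bibitem{HWY}
J.~Hartline, Y.~Wu and Y.~Yang.
Smooth calibration and decision making.
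In \emph{FORC}, 2025. arXiv:2504.15582.

\bibitem{KF}
S.~M.~Kakade and D.~P.~Foster.
Deterministic calibration and Nash equilibrium.
\emph{Journal of Computer and System Sciences}, 74:115--130, 2008.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Write $s(\sigma):=\smECE_\sigma(\cD)$, which lies in $[0,1]$ by \eqref{eq:cond}.

As in \cite{BN}, monotonicity comes from composing Gaussians. For $\tau>0$, each
$w_\tau$ is even, $2$-periodic and bounded by $1$, so it equals $v\circ\pi_R$, where
$v$ is its restriction to $[0,1]$. Then
$w_{\sqrt{\sigma^2+\tau^2}}=w_\tau*\phi_\sigma=v_\sigma$. Thus every test function
in \eqref{eq:test} at a larger scale is also one at scale $\sigma$, and $s$ is
non-increasing. It is also continuous, since \eqref{eq:test} gives
$|s(\sigma)-s(\sigma')|\le\int|\phi_\sigma-\phi_{\sigma'}|$, which tends to $0$ as
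$\sigma'\to\sigma>0$.

So $s(\sigma)-\sigma$ is continuous and strictly decreasing on $(0,\infty)$, and is
at most $0$ at $\sigma=1$. Unless $s\equiv0$, it is positive for small $\sigma$, and
hence has exactly one zero, which lies in $(0,1]$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Here $z:=h(f)+\sigma\eta$ and $s(\sigma):=\smECE_{\sigma,h}(\cD)$. For Borel
$w:[-\infty,\infty]\to[-1,1]$, put $w_\sigma(x):=\E\,w(x+\sigma\eta)$. As in
\eqref{eq:test},
\[
  s(\sigma)=\max_w\,\E\bigl[(y-f)\,w_\sigma(h(f))\bigr].
\]
We again have $w_{\sqrt{\sigma^2+\tau^2}}=(w_\tau)_\sigma$ and
$|w_\sigma-w_{\sigma'}|\le\int|\phi_\sigma-\phi_{\sigma'}|$. The argument of
Appendix~\ref{app:scale} therefore shows that the fixed point $\sigma_*\in[0,1]$ is
well defined.

\paragraph{Lower bound.}
We resample the outcome from the prediction, a device taken from \cite{OI,GH}. Let
$y^\circ$ be $\mathrm{Bernoulli}(f)$ conditionally on $(f,z)$. Then $(f,y^\circ)$ is
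calibrated. Put
\[
  a(z):=\E[y\mid z],\qquad b(z):=\E[y^\circ\mid z]=\E[f\mid z].
\]
We couple $(f,y,z)$ with a copy $(g,y',z)$ of $(f,y^\circ,z)$ that shares the same
$z$. Draw $z$ and an independent uniform $U\in[0,1]$, and set
$y=\mathbf 1\{U\le a(z)\}$ and $y'=\mathbf 1\{U\le b(z)\}$. Then draw the first
coordinate of each triple from its conditional law given the other two.

Under this coupling, $\E|y-y'|=\E|a(z)-b(z)|=s(\sigma)$. When $z$ is infinite,
$f=g$. When $z$ is finite, $d_h(f,g)\le|h(f)-z|+|z-h(g)|$, and each summand
contributes at most $\E|\sigma\eta|\le\sigma$ to the expectation. Hence
\[
  \ldce_{d_h}(\cD)\le s(\sigma)+2\sigma .
\]
Take $\sigma=\sigma_*$, or let $\sigma\to0$ if $\sigma_*=0$.

\paragraph{Upper bound.}
We may assume $\sigma:=\sigma_*\in(0,1]$. Let $W:=w_\sigma\circ h$. The function
$w_\sigma$ is bounded by $1$ and is $(1/\sigma)$-Lipschitz on $\R$, as in
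Lemma~\ref{lem:ub}. Since $\sigma\le1$, it follows that
$|W(u)-W(v)|\le d_h(u,v)/\sigma$. For any coupling of $(f,y)$ with a calibrated pair
$(g,y')$,
\begin{align*}
  (y-f)W(f)-(y'-g)W(g)
  &\le|y-y'|+|f-g|+d_h(f,g)/\sigma\\
  &\le(C+1/\sigma)\bigl(d_h(f,g)+|y-y'|\bigr).
\end{align*}
Take expectations and use $\E[(y'-g)W(g)]=0$. Optimizing over $w$ and over the
coupling gives $\sigma_*\le(C+1/\sigma_*)\,\ldce_{d_h}(\cD)$, and so
$\sigma_*^2\le(1+C)\,\ldce_{d_h}(\cD)$. \qed

\end{document}
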